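\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sE}{\mathscr E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A necessary and sufficient maximum principle for submodular control of
fully coupled forward-backward stochastic systems with Poisson jumps under
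partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fully coupled multi-dimensional forward-backward stochastic
differential equation with jumps whose control is adapted to an arbitrary
subfiltration. The known sufficient maximum principle for this problem requires
a convex Hamiltonian. We extend it to costs that are the sum of a part with
convex Hamiltonian and a submodular part. The second part enters the minimum
condition through first-order adjoint processes, integrated along a monotone
family of controls. For this part we assume $C^1$ data, Lipschitz dynamics,
well-posedness in $L^2$ and a bounded control domain.

The new condition is exact when the whole cost is submodular with integrably
bounded gradient and the control domain is a product of compact subsets of the
line. Optimal controls then exist, and a control is the unique global optimum
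if and only if it is the strict pointwise minimizer of the Hamiltonian of one
such family. Without uniqueness, optimality is characterized up to an
arbitrarily small quadratic term, which cannot be omitted. We verify the
hypotheses for weakly coupled cooperative systems with controlled jumps, and for
a class of linear systems with controlled unobserved noise.
\end{abstract}

\section{Introduction}

A controller who receives information late, or sees only some sources of noise,
must use controls adapted to a subfiltration $\{\cE_t\}$ of the filtration that
drives the system. Dynamic programming has been developed for particular
subfiltrations, for instance by Saporito and Zhang \cite{SZ} for a delay. For a
general subfiltration the main tool is the maximum principle. It was obtained by
Baghery and {\O}ksendal \cite{BO} for forward equations, by {\O}ksendal and Sulem
\cite{OS} for decoupled forward-backward equations with jumps, and by Meng
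\cite{M1} for fully coupled Brownian equations.

Meng \cite{M2} treated fully coupled equations with jumps and a convex control
domain. The main theorem of \cite{M2} states that a control minimizing the
conditional Hamiltonian $E[H\,|\,\cE_t]$ is optimal, provided that $H$ is jointly
convex in the state and the control and that the endpoint costs are convex. A
second theorem gives the necessary condition $E[\nabla_uH\,|\,\cE_t]=0$.

The necessary condition has since been strengthened considerably. Peng's
principle \cite{P} for nonconvex control domains was extended to fully coupled
systems by Hu, Ji and Xue \cite{HJX}, and to such systems with jumps and
progressive controls by Wang, Si and Shi \cite{WSS}. Ma, Meng and Tang \cite{MMT}
recently found the nonlocal form that it takes for forward equations with
predictable controlled jumps. These conditions come from small perturbations, so
they also hold at local minimizers that are not optimal. Sufficient maximum
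principles have been extended to many models, but those we know for a general
subfiltration still rest on convexity of the Hamiltonian or of its optimized
version. See \cite{Z,FOS,MPT} for complete information and \cite{MP,M3} for
partial information. This excludes problems with increasing returns, where
several controls typically satisfy the maximum principle and the difficulty is to
choose among them (Skiba \cite{Sk}).

In this paper we give a maximum principle that makes this choice. We embed the
candidate $\hat u$ in a monotone one-parameter family of $\cE_t$-adapted controls,
called a field, and integrate $E[\nabla_uH\,|\,\cE_t]$ along the family. The result
is a function $\cH_t(a)$ of the control value $a$. Convexity is replaced by a
complementarity condition (Q), which is equivalent to submodularity of the cost.
Under the smoothness and well-posedness assumptions (H1) and (H2) of Section 2,
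and for a bounded control domain $U$, we prove the following.

\begin{enumerate}
\item If the cost is the sum of a part with convex Hamiltonian and convex endpoint
terms and a part satisfying (Q), a pointwise minimum condition implies global
optimality (Theorem \ref{thm:suff}). When the second part is zero, the
assumptions just listed are not needed, and we recover the main theorem of
\cite{M2} for square integrable controls and solutions.

\item Suppose that the whole cost satisfies (Q), that its gradient is integrably
bounded, and that $U$ is a product of compact subsets of $\R$, possibly finite.
Then optimal controls exist, and $\hat u$ is the unique optimal control \emph{if
and only if}, for some field, $\hat u_t$ is almost everywhere the strict minimizer
of $\cH_t$ on $U$. A variant characterizes all optimal controls
(Theorem \ref{thm:nec}).

\item These hypotheses hold, for every subfiltration, for weakly coupled
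cooperative systems (Proposition \ref{prop:coop}). Such systems may have nonlinear
controlled drifts and jumps. Their Brownian coefficient is affine and
uncontrolled, and their generator is affine in $(z,r)$. Example \ref{ex:hidden}
has controlled Brownian noise that the controller does not observe.
\end{enumerate}
For costs in which both parts are present we prove sufficiency only.

Several ideas come from other subjects. Inequality \eqref{eq:field} below is a
continuous form of the greedy inequality of Edmonds \cite{Ed}. Bach \cite{Ba}
extended that theory to boxes in $\R^n$, where optimality is certified by convex
combinations of greedy vectors. The inequality is also related to the nonlocal
calibrations of Cabr\'e, Erneta and Felipe-Navarro \cite{CEF}. The lattice
structure of minimizers goes back to Topkis \cite{To}, and is used for mean field
games in \cite{DFFN}. Connecting paths of least action detect the global minimum
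of a potential in the theory of layer solutions \cite{CS} and in equilibrium
selection \cite{HS,OTH}. What we add is the formulation through adjoint processes
under partial information, its verification for coupled systems with jumps, and
the construction of a \emph{single} field satisfying the minimum condition
\emph{exactly}, although the set of controls is not compact.

Section 2 formulates the problem. The sufficient condition is proved in Section 3
and its necessity in Section 4. Section 5 verifies the hypotheses and gives
examples.

\section{Formulation of the control problem}

Fix $T>0$. A complete probability space $(\Omega,\cF,P)$ carries a $d$-dimensional
Brownian motion $B$ and an independent Poisson random measure $\nu(de,dt)$. The
marks lie in a Borel set $\sE\subset\R$, and the intensity is $\pi(de)dt$ with
$\pi(\sE)<\infty$. We put $N=\nu-\pi\,dt$ and denote by $\{\cF_t\}$ the augmented
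natural filtration. We write $L^2_\pi(\R^n)=L^2(\sE,\pi;\R^n)$. For a Hilbert space
$V$, $L^2_\cF(V)$ is the space of predictable $V$-valued processes that are square
integrable for $dt\otimes P$. Inequalities between vectors are componentwise.

Let $\cE_t\subset\cF_t$ be any subfiltration. For a $dt\otimes P$-integrable
process $\eta$, the symbol $E[\eta_t|\cE_t]$ denotes its conditional expectation
given the $\cE$-predictable $\sigma$-field. For almost every $t$ this has its usual
meaning. Indeed $L^2(\cF_T)$ is separable, so $\cE_{t-}$ and $\cE_t$ agree up to
null sets for all but countably many $t$.

With $\Theta_t=(x_{t-},y_{t-},z_t,r_t)\in\R^n\times\R^m\times\R^{m\times d}\times
L^2_\pi(\R^m)$ and $x_0$ given, the system is
\begin{equation}\label{eq:state}
\left\{\begin{aligned}
dx_t&=b(t,\Theta_t,v_t)dt+g(t,\Theta_t,v_t)dB_t
      +\int_\sE\sigma(t,\Theta_t,v_t,e)N(de,dt),\\
dy_t&=-f(t,\Theta_t,v_t)dt+z_tdB_t+\int_\sE r_t(e)N(de,dt),
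\qquad y_T=\Phi(x_T),
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{eq:cost}
J(v)=E\Big[\int_0^Tl(t,\Theta_t,v_t)dt+\phi(x_T)\Big]+h(y_0).
\end{equation}
The maps $b,g,\sigma,f,l$ may depend predictably on $(t,\omega)$, and $\Phi,\phi$
may be $\cF_T$-measurable. Thus the terminal condition $y_T=\xi$ of \cite{M2} is
included. We regard $\sigma$ as a map into $L^2_\pi(\R^n)$. The control domain $U$
is a nonempty Borel subset of $\R^K$. All data are Fr\'echet differentiable in
$(\Theta,u)$, for $u$ in an open convex set $O\supset U$.

It is convenient to write \eqref{eq:state} as a fixed point equation in the
Hilbert space
\[
\X=L^2_\cF(\R^n)\times L^2_\cF(\R^{n\times d})\times L^2_\cF(L^2_\pi(\R^n))
\times L^2_\cF(\R^m)\times L^2(\cF_T;\R^m).
\]
An element $X=(X^b,X^g,X^\sigma,X^f,X^\Phi)$ determines $(x,y,z,r)$ by martingale
representation, when its components replace $b,g,\sigma,f,\Phi(x_T)$ in
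\eqref{eq:state}. The map $X\mapsto(\Theta,x_T,y_0)$ is affine and continuous for
the $L^2$ norms. We denote by $\delta\Theta,\delta x,\delta y$ the increments
produced by an increment $\xi\in\X$. Then \eqref{eq:state} reads
\[
X=F(X,v):=\big((b,g,\sigma,f)(\cdot,\Theta,v),\,\Phi(x_T)\big).
\]
Let $\cC(X,v)$ be the right side of \eqref{eq:cost} for an arbitrary $X$.

Let $\cA$ be the set of square integrable $\cE$-predictable processes with values
in $U$. A c\`adl\`ag control, as used in \cite{M2}, is identified with its process
of left limits. A pair $(v,X)\in\cA\times\X$ is \emph{admissible} if $X=F(X,v)$
and the terms of \eqref{eq:cost} are integrable. The problem is to minimize $J$
over admissible pairs, and \emph{optimal} always means globally optimal.

Fields will be used for bounded $U$, which we normalize so that
$U\subset[0,1]^K\subset O$. Let $\cQ$ be the set of $\cE$-predictable processes
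with values in $[0,1]^K$. The following assumptions are in force only where they
are named.

\begin{itemize}
\item[(H1)] The data are $C^1$ in $(\Theta,u)$. For $u\in[0,1]^K$, the derivatives
of $b,g,\sigma,f,\Phi$ are bounded. Those of $l,\phi,h$ are bounded by a square
integrable term plus a constant times the norm of the argument. At the origin,
$b,g,\sigma,f,\Phi$ are square integrable and $l,\phi$ are integrable.

\item[(H2)] There is a constant $C_0$ such that, for each $v\in\cQ$, equation
\eqref{eq:state} has a solution $X^v$ and
\begin{equation}\label{eq:apriori}
\|X-X^v\|\le C_0\|X-F(X,v)\|\qquad\text{for all }X\in\X.
\end{equation}
Moreover $I-A_v$ is onto, where $A_v$ is the G\^ateaux derivative $D_XF(X^v,v)$.
\end{itemize}

Assumption (H2) consists of the usual a priori estimate and the solvability of the
state equation and its linearization. It holds for decoupled and weakly coupled
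systems. It also holds under the monotonicity conditions of \cite{PW,W}, taken
uniformly in the control, since these pass to the linearization.

\section{A Sufficient Maximum Principle under Partial Information}

The Hamiltonian is
\[
H(t,\Theta,u;p,q,\beta,k)=\ip{p}{b}+\ip{q}{g}
+\int_\sE\ip{\beta(e)}{\sigma(e)}\pi(de)-\ip{k}{f}+l,
\]
with the coefficients evaluated at $(t,\Theta,u)$. The adjoint equation along an
admissible pair is
\begin{equation}\label{eq:adj}
\left\{\begin{aligned}
dk_t&=-\nabla_yH\,dt-\nabla_zH\,dB_t-\int_\sE\nabla_rH(e)N(de,dt),
& k_0&=-\nabla h(y_0),\\
dp_t&=-\nabla_xH\,dt+q_tdB_t+\int_\sE\beta_t(e)N(de,dt),
& p_T&=\nabla\Gamma(x_T),
\end{aligned}\right.
\end{equation}
where $\Gamma(x)=\phi(x)-\ip{k_T}{\Phi(x)}$. A solution is required to have square
integrable integrands and terminal value. We identify it with
$\Lambda=(p,q,\beta,-k,-k_T)\in\X$. Naming the components of an arbitrary
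$\Lambda\in\X$ in the same way, we put
\[
\cL(X,v;\Lambda)=\cC(X,v)+\ip{\Lambda}{F(X,v)}
=E\Big[\int_0^TH\,dt+\Gamma(x_T)\Big]+h(y_0).
\]
Three lemmas prepare the theorem. The first two are standard.

\begin{lem}[Duality]\label{lem:dual}
If $\Lambda$ solves \eqref{eq:adj}, then for every $\xi\in\X$
\begin{equation}\label{eq:dual}
\ip{\Lambda}{\xi}=E\int_0^T\ip{\nabla_\Theta H}{\delta\Theta_t}dt
+E\ip{\nabla\Gamma(x_T)}{\delta x_T}+\ip{\nabla h(y_0)}{\delta y_0}.
\end{equation}
Under {\rm(H1)}, equation \eqref{eq:adj} is equivalent to
$\Lambda=\nabla_X\cL(X,v;\Lambda)$.
\end{lem}

\begin{proof}
Apply It\^o's formula to $\ip{p_t}{\delta x_t}+\ip{k_t}{\delta y_t}$. All four
factors have square integrable suprema and square integrable integrands. By the
Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, the local martingale
terms are therefore martingales. Taking expectations gives \eqref{eq:dual}.

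Under (H1) the right side of \eqref{eq:dual} is $\ip{\nabla_X\cL}{\xi}$.
Conversely, let $\Lambda=\nabla_X\cL(X,v;\Lambda)$. Solve \eqref{eq:adj} with
$\nabla_\Theta H$ and $\nabla\Gamma$ frozen at $\Lambda$, and call the solution
$\Lambda'$. The same computation gives $\Lambda'=\nabla_X\cL(X,v;\Lambda)=\Lambda$.
\end{proof}

Let $S=[0,T]\times\Omega\times\{1,\dots,K\}$. We equip it with the
$\cE$-predictable $\sigma$-field and with the product $\mu$ of $dt$, $P$ and
counting measure. Its points are written $\zeta=(t,\omega,i)$. Then $\cQ$ is the
set of measurable functions $S\to[0,1]$, and we give it the topology of $L^2(S)$.

\begin{lem}[Gradient]\label{lem:grad}
Assume {\rm(H1)} and {\rm(H2)}. For each $v\in\cQ$, equation \eqref{eq:adj} has a
unique solution $\Lambda^v$. The map
\[
G:\cQ\to L^2(S),\qquad
G_t(v)=E\big[\nabla_uH(t,\Theta^v_t,v_t;\Lambda^v_t)\,\big|\,\cE_t\big],
\]
is bounded and continuous. For every absolutely continuous curve $s\mapsto v_s$ in
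$\cQ$,
\begin{equation}\label{eq:chain}
J(v_{s_1})-J(v_{s_0})=\int_{s_0}^{s_1}\ip{G(v_s)}{\dot v_s}_{L^2(S)}\,ds .
\end{equation}
\end{lem}

\begin{proof}
The map $F$ is Lipschitz and $\cC$ is Lipschitz on bounded sets. Both are
G\^ateaux differentiable by dominated convergence. By \eqref{eq:apriori},
$v\mapsto X^v$ is Lipschitz. Taking $X=X^v+\tau\xi$ in \eqref{eq:apriori} and
letting $\tau\to0$ gives $\|\xi\|\le C_0\|(I-A_v)\xi\|$. Hence $I-A_v$ has an
inverse of norm at most $C_0$. By Lemma \ref{lem:dual}, equation \eqref{eq:adj}
reads
\begin{equation}\label{eq:adj2}
(I-A_v^*)\Lambda^v=\nabla_X\cC(X^v,v).
\end{equation}
So $\Lambda^v$ exists, is unique, and is bounded in $\X$ uniformly in $v$.

Let $v_j\to v$. Then $\nabla_X\cC(X^{v_j},v_j)\to\nabla_X\cC(X^v,v)$. The
derivatives of the coefficients converge boundedly in measure, so
$A_{v_j}^*\Lambda^v\to A_v^*\Lambda^v$. It follows from \eqref{eq:adj2} that
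$\Lambda^{v_j}\to\Lambda^v$, and then that $G(v_j)\to G(v)$.

Let $v,v+w\in\cQ$ and $\xi=(I-A_v)^{-1}D_vF(X^v,v)w$. Then
$X^v+\tau\xi-F(X^v+\tau\xi,v+\tau w)=o(\tau)$, and \eqref{eq:apriori} gives
$X^{v+\tau w}=X^v+\tau\xi+o(\tau)$. By \eqref{eq:adj2}, the derivative of
$J(v+\tau w)$ at $0+$ is
\[
\ip{\Lambda^v}{D_vF\,w}+D_v\cC\,w=E\int_0^T\ip{\nabla_uH}{w_t}dt=\ip{G(v)}{w}.
\]
As $G$ is continuous, $J(v+w)-J(v)=\int_0^1\ip{G(v+\tau w)}{w}d\tau$. Thus $J$ is
Lipschitz and continuously differentiable on $\cQ$, which gives \eqref{eq:chain}.
\end{proof}

The hypothesis that takes the place of convexity is the following.
\begin{itemize}
\item[(Q)] If $v\le v'$ in $\cQ$, then $G(v)\ge G(v')$ $\mu$-a.e.\ on the set
$\{v=v'\}\subset S$.
\end{itemize}
In words, raising the control elsewhere does not raise its conditional marginal
cost here. Adding to $l$ a term $\sum_i\psi_i(t,\omega,u^i)$ allowed by (H1) does
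not affect (Q), whatever the shape of the $\psi_i$.

\begin{defn}\label{def:field}
A \emph{field around} $\hat u\in\cQ$ is a pair of measurable maps
$\gamma^\pm:[0,\infty)\times S\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] For a.e.\ $\zeta$, the path $s\mapsto\gamma^+_s(\zeta)$ is nonincreasing
and starts at $1$, and $s\mapsto\gamma^-_s(\zeta)$ is nondecreasing and starts at
$0$. Both are absolutely continuous and tend to $\hat u(\zeta)$ as $s\to\infty$.
\item[(b)] The derivatives $\dot\gamma^\pm=\partial_s\gamma^\pm$ belong to
$L^2([0,R]\times S)$ for each $R$, and
$G(\gamma^\pm_s)\dot\gamma^\pm_s\in L^1([0,\infty)\times S)$.
\end{enumerate}
For $a\in[0,1]$ put
\begin{equation}\label{eq:W}
W(\zeta,a)=-\int_0^\infty G(\gamma^+_s)\,\dot\gamma^+_s\,1_{\{\gamma^+_s<a\}}\,ds
-\int_0^\infty G(\gamma^-_s)\,\dot\gamma^-_s\,1_{\{\gamma^-_s>a\}}\,ds ,
\end{equation}
with all factors evaluated at $\zeta$. The \emph{Hamiltonian of the field} is
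\[
\cH_t(a)=\sum_{i=1}^KW\big((t,\omega,i),a^i\big),\qquad a\in[0,1]^K.
\]
\end{defn}

Here we use jointly measurable versions of the continuous curves
$s\mapsto G(\gamma_s^\pm)$. We have $\cH_t(\hat u_t)=0$. The number $W(\zeta,a)$ is
the integral of the conditional marginal cost from $\hat u(\zeta)$ to $a$. At each
level, that cost is computed with the state and the adjoint process of the member
of the field that passes through the level.

\begin{lem}[Field inequality]\label{lem:field}
Under {\rm(H1)} and {\rm(H2)} the following are equivalent.
\begin{enumerate}
\item[\rm(i)] Condition {\rm(Q)} holds.
\item[\rm(ii)] For all $\hat u,v\in\cQ$ and every field around $\hat u$,
\begin{equation}\label{eq:field}
J(v)-J(\hat u)\ge E\int_0^T\cH_t(v_t)\,dt .
\end{equation}
\item[\rm(iii)] $J$ is submodular: $J(v\vee v')+J(v\wedge v')\le J(v)+J(v')$ for
all $v,v'\in\cQ$.
\end{enumerate}
\end{lem}

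\begin{proof}
(i)$\Rightarrow$(ii). The curve $v_s=v\wedge\gamma^+_s$ runs from $v$ to
$w=v\wedge\hat u$, and $\dot v_s=\dot\gamma^+_s1_{\{\gamma^+_s<v\}}\le0$ a.e. We
have $v_s\le\gamma^+_s$, with equality on $\{\gamma_s^+<v\}$. By (Q),
$G(v_s)\ge G(\gamma^+_s)$ on this set. Apply \eqref{eq:chain} on $[0,R]$ and let
$R\to\infty$:
\[
J(v)-J(w)\ge-\int_0^\infty\!\!\int_S G(\gamma^+_s)\dot\gamma^+_s
1_{\{\gamma^+_s<v\}}\,d\mu\,ds=\int_{\{v>\hat u\}}W(\zeta,v(\zeta))\,d\mu .
\]
The curve $w_s=w\vee\gamma^-_s$ runs from $w$ to $\hat u$, and
$\dot w_s=\dot\gamma^-_s1_{\{\gamma^-_s>w\}}\ge0$. Now $\gamma^-_s\le w_s$, with
equality on $\{\gamma^-_s>w\}$. So $G(w_s)\le G(\gamma^-_s)$ there, and
\[
J(w)-J(\hat u)\ge-\int_0^\infty\!\!\int_S G(\gamma^-_s)\dot\gamma^-_s
1_{\{\gamma^-_s>w\}}\,d\mu\,ds=\int_{\{v<\hat u\}}W(\zeta,v(\zeta))\,d\mu .
\]
The sum of the two inequalities is \eqref{eq:field}.

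(ii)$\Rightarrow$(iii). Take $\hat u=v\wedge v'$ and
$\gamma^-_s=(s\wedge1)\hat u$. Let $\gamma^+$ pass linearly through
$1,\ v\vee v',\ v',\ \hat u$ at $s=0,1,2,3$, and then stay constant. The function
$\dot\gamma^+_s1_{\{\gamma^+_s<v\}}$ equals $\dot\gamma_s^+$ for $1<s<2$ and
vanishes for almost all other $s$. By \eqref{eq:chain}, the right side of
\eqref{eq:field} is $J(v\vee v')-J(v')$.

(iii)$\Rightarrow$(i). Let $v\le v'$ and let $D\subset\{v=v'\}$ be measurable.
Apply (iii) to the pairs $(v+\tau(1-v)1_D,\,v')$ and $(v,\,v'-\tau v1_D)$, and let
$\tau\downarrow0$. This gives
\[
\int_D(1-v)\big(G(v)-G(v')\big)d\mu\ge0,\qquad
\int_Dv\big(G(v)-G(v')\big)d\mu\ge0.
\]
Adding them yields (Q).
\end{proof}

We now split the cost as $(l,\phi,h)=(l^0,\phi^0,h^0)+(l^1,\phi^1,h^1)$, so that
$J=J^0+J^1$. A superscript $0$ or $1$ marks an object built from the system
\eqref{eq:state} and the corresponding part of the cost.

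\begin{thm}[Sufficient maximum principle]\label{thm:suff}
Let $(\hat u,\hat X)$ be an admissible pair. Assume the following.
\begin{enumerate}
\item[\rm(i)] Equation \eqref{eq:adj} for the cost $J^0$ has a solution $\Lambda^0$
along this pair, and
$\nabla_uH^0(t):=\nabla_uH^0(t,\hat\Theta_t,\hat u_t;\Lambda^0_t)$ is square
integrable. The function $H^0(t,\Theta,u;\Lambda^0_t)$ is convex in $(\Theta,u)$
for $u$ in the convex hull of $U$. The functions $\Gamma^0$ and $h^0$ are convex.

\item[\rm(ii)] Either $(l^1,\phi^1,h^1)=0$ and $\cH^1=0$; or $U\subset[0,1]^K$,
conditions {\rm(H1)}, {\rm(H2)}, {\rm(Q)} hold for $J^1$, and $\cH^1$ is the
Hamiltonian for $J^1$ of a field around $\hat u$.

\item[\rm(iii)] For almost every $(t,\omega)$,
\begin{equation}\label{eq:min}
\ip{E[\nabla_uH^0(t)\,|\,\cE_t]}{a-\hat u_t}+\cH^1_t(a)\ge0
\qquad\text{for all }a\in U.
\end{equation}
\end{enumerate}
Then $\hat u$ is optimal. If \eqref{eq:min} is strict for $a\ne\hat u_t$, then
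$\hat u$ is the only optimal control.
\end{thm}

\begin{proof}
Let $(v,X)$ be admissible. Since $X=F(X,v)$, we have
$J^0(v)=\cL^0(X,v;\Lambda^0)-\ip{\Lambda^0}{X}$, and likewise for $\hat u$.
Subtract these identities and use \eqref{eq:dual} with $\xi=X-\hat X$. With the
argument $\Lambda^0_t$ omitted,
\begin{align*}
J^0(v)-J^0(\hat u)
={}&E\int_0^T\big[H^0(t,\Theta_t,v_t)-H^0(t,\hat\Theta_t,\hat u_t)
 -\ip{\nabla_\Theta H^0(t,\hat\Theta_t,\hat u_t)}{\Theta_t-\hat\Theta_t}\big]dt\\
&+E\big[\Gamma^0(x_T)-\Gamma^0(\hat x_T)
 -\ip{\nabla\Gamma^0(\hat x_T)}{x_T-\hat x_T}\big]\\
&+h^0(y_0)-h^0(\hat y_0)-\ip{\nabla h^0(\hat y_0)}{y_0-\hat y_0}.
\end{align*}
By convexity, the last two lines are nonnegative and the first is at least
$E\int_0^T\ip{\nabla_uH^0(t)}{v_t-\hat u_t}dt$. Since $v-\hat u$ is
$\cE$-predictable, we may condition on $\cE_t$ in this integral. Adding
\eqref{eq:field} for $J^1$ gives
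\[
J(v)-J(\hat u)\ge E\int_0^T\Big[\ip{E[\nabla_uH^0(t)|\cE_t]}{v_t-\hat u_t}
+\cH^1_t(v_t)\Big]dt .
\]
Both assertions follow from \eqref{eq:min}.
\end{proof}

\begin{rem}
Let $J^1=0$ and let $U$ be convex. If $\hat u_t$ minimizes the conditional
Hamiltonian, differentiation along segments gives \eqref{eq:min}. So Theorem
\ref{thm:suff} contains the sufficient maximum principle of \cite{M2} for square
integrable controls and solutions. In this class the integrability conditions
(3.3)--(3.10) of \cite{M2} are not needed. Example \ref{ex:main} shows that the
extension is strict.
\end{rem}

\section{A Necessary Maximum Principle under Partial Information}

We now take $J^0=0$ and show that the condition of Theorem \ref{thm:suff} is also
necessary. Besides (H1), (H2) and (Q), we assume:
\begin{itemize}
\item[(H3)] $U=U_1\times\dots\times U_K$ with nonempty compact sets
$U_i\subset[0,1]$. There is $M\in L^1(S)$ such that $|G(v)|\le M$ a.e., for every
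$v\in\cQ$.
\end{itemize}
The next lemma replaces compactness. We use it once for controls and once for
fields.

\begin{lem}\label{lem:lattice}
Consider the measurable $[0,1]$-valued functions on a $\sigma$-finite measure
space, modulo null sets. Let $\mathcal I$ be a functional on this set with values
in $\R\cup\{+\infty\}$ and with finite infimum. If $\mathcal I$ is submodular and
lower semicontinuous for a.e.\ convergence, then it has a least and a greatest
minimizer.
\end{lem}

\begin{proof}
Normalize $\inf\mathcal I=0$. Then $\mathcal I(w\vee w')$ and
$\mathcal I(w\wedge w')$ are at most $\mathcal I(w)+\mathcal I(w')$. Choose $w_j$
with $\mathcal I(w_j)\le2^{-j}$. By induction and lower semicontinuity,
$\mathcal I(\sup_{j\ge n}w_j)\le2^{1-n}$. Hence $\mathcal I(\limsup_jw_j)=0$. In the
same way, the set of minimizers is closed under countable suprema and infima. It
therefore contains its essential supremum and its essential infimum.
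\end{proof}

\begin{thm}[Necessary and sufficient maximum principle]\label{thm:nec}
Assume {\rm(H1)}--{\rm(H3)} and {\rm(Q)}.
\begin{enumerate}
\item[\rm(a)] There are a least and a greatest optimal control. For all but
countably many $c\in\R$, the cost $J(v)+c\int_Sv\,d\mu$ has exactly one optimal
control.

\item[\rm(b)] A control $\hat u\in\cA$ is the unique optimal control if and only if
there is a field around $\hat u$ such that, for almost every $(t,\omega)$,
\begin{equation}\label{eq:strict}
\cH_t(a)>\cH_t(\hat u_t)\qquad\text{for all }a\in U\setminus\{\hat u_t\}.
\end{equation}

\item[\rm(c)] A control $\hat u\in\cA$ is optimal if and only if, for each
$\delta>0$, there is a field around $\hat u$ such that, for almost every
$(t,\omega)$,
\begin{equation}\label{eq:delta}
\cH_t(a)+\delta|a-\hat u_t|^2\ge\cH_t(\hat u_t)\qquad\text{for all }a\in U.
\end{equation}
\end{enumerate}
\end{thm}

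\begin{proof}
(a) The set $\cA$ is a sublattice of $\cQ$ and is closed under a.e.\ convergence.
Apply Lemma \ref{lem:lattice} to the functional equal to $J$ on $\cA$ and to
$+\infty$ elsewhere. The same applies to $J(v)+c\int v\,d\mu$. Its minimum $V(c)$
is concave in $c$, hence differentiable outside a countable set. At a point of
differentiability every minimizer satisfies $\int v\,d\mu=V'(c)$, so the least and
the greatest minimizer coincide.

\medskip
(b) Sufficiency is Theorem \ref{thm:suff}. Suppose that $\hat u$ is the unique
optimal control. We construct $\gamma^+$ as a path of least action.

\smallskip
\emph{Step 1: removing the constraint.} For $\zeta=(t,\omega,i)$ let
$\rho(\zeta,a)=(M(\zeta)+1)\operatorname{dist}(a,U_i)$. Put
\[
\Psi(v)=J(v)-J(\hat u)+\int_S\rho(\zeta,v(\zeta))\,d\mu,\qquad v\in\cQ .
\]
Let $\bar v(\zeta)$ be the smallest point of $U_i$ nearest to $v(\zeta)$. Then
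$\bar v\in\cA$. By \eqref{eq:chain} and (H3),
$|J(v)-J(\bar v)|\le\int M|v-\bar v|\,d\mu$. Thus
\[
\Psi(v)\ge J(\bar v)-J(\hat u)+\int_S|v-\bar v|\,d\mu .
\]
So $\Psi\ge0$, with equality only at $\hat u$. Moreover $\Psi$ is bounded,
submodular, and continuous for a.e.\ convergence.

\smallskip
\emph{Step 2: a path of least action.} Call a measurable
$\gamma:[0,\infty)\times S\to[0,1]$ \emph{allowed} if
\[
\gamma_s=1+\int_0^s\dot\gamma_{s'}\,ds'\ \ge\ \hat u,\qquad
\dot\gamma\le0,\qquad\dot\gamma\in L^2([0,\infty)\times S).
\]
For allowed $\gamma$ define
\[
\mathcal I(\gamma)=\int_0^\infty\Big[\frac12\int_S\dot\gamma_s^2\,d\mu
+\Psi(\gamma_s)-e^{-s}\int_S\gamma_s\,d\mu\Big]ds .
\]
Set $\mathcal I=+\infty$ on functions that have no allowed version. We check the
hypotheses of Lemma \ref{lem:lattice}.

We have $\mathcal I\ge-\mu(S)$, and $\mathcal I$ is finite at
$\gamma_s=\hat u+(1-s)^+(1-\hat u)$. If $\gamma$ and $\gamma'$ are allowed, so are
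$\gamma\vee\gamma'$ and $\gamma\wedge\gamma'$. Their derivatives are almost
everywhere $\dot\gamma$ and $\dot\gamma'$ in some order. The first and third terms
of $\mathcal I$ therefore satisfy the submodular inequality with equality, and
$\mathcal I$ is submodular.

Finally let $\gamma^j\to\gamma$ a.e., with $\mathcal I(\gamma^j)$ bounded. Along a
subsequence, $\dot\gamma^j$ converges weakly in $L^2$. Hence $\gamma$ has an allowed
version, whose derivative is the weak limit. Lower semicontinuity now follows from
weak lower semicontinuity of the norm for the first term, Fatou's lemma for the
second, and dominated convergence for the third.

Let $\gamma$ be a minimizer and $\gamma_\infty=\lim_{s\to\infty}\gamma_s$. We have
$\int_0^\infty\Psi(\gamma_s)ds<\infty$ and $\Psi(\gamma_s)\to\Psi(\gamma_\infty)$.
So $\Psi(\gamma_\infty)=0$, that is, $\gamma_\infty=\hat u$. Also
$\int_0^\infty|G(\gamma_s)\dot\gamma_s|ds\le M$ a.e. Thus $\gamma^+=\gamma$ meets
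the requirements of Definition \ref{def:field}.

\smallskip
\emph{Step 3: an energy identity at each point of $S$.} Fix a measurable
$D\subset S$ and $\chi\in C_c^\infty(0,\infty)$. For small $|\tau|$ let
\[
\gamma^\tau_s=\gamma_{s+\tau\chi(s)}\ \text{ on }D,\qquad
\gamma^\tau_s=\gamma_s\ \text{ off }D .
\]
This path is allowed for both signs of $\tau$. It differs from $\gamma$ only for
$s$ in a compact subset of some interval $(0,R)$. On $D$, the substitution
$s'=s+\tau\chi(s)$ gives
\[
\int_0^R\Big[\frac12(\dot\gamma^\tau_s)^2+\rho(\zeta,\gamma^\tau_s)\Big]ds
=\int_0^R\Big[\frac12\dot\gamma_{s'}^2\,\big(1+\tau\chi'(s)\big)
+\frac{\rho(\zeta,\gamma_{s'})}{1+\tau\chi'(s)}\Big]ds' .
\]
For the remaining terms, note that
\[
\frac{\gamma^\tau_s-\gamma_s}{\tau}
=1_D\,\chi(s)\int_0^1\dot\gamma_{s+\theta\tau\chi(s)}\,d\theta
\ \longrightarrow\ 1_D\,\chi(s)\dot\gamma_s\quad\text{in }L^2([0,R]\times S),
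\]
and that $G$ is bounded and continuous. Hence $\mathcal I(\gamma^\tau)$ is
differentiable at $\tau=0$, and minimality yields
\[
\int_D\int_0^\infty\Big[\Big(\frac12\dot\gamma_s^2-\rho(\zeta,\gamma_s)\Big)\chi'(s)
+\big(G(\gamma_s)-e^{-s}\big)\dot\gamma_s\,\chi(s)\Big]ds\,d\mu=0 .
\]
Let $D$ vary, and let $\chi$ run through a countable dense family. We conclude
that, for a.e.\ $\zeta$, the function
$s\mapsto\frac12\dot\gamma_s^2-\rho(\zeta,\gamma_s)$ has distributional derivative
$(G(\gamma_s)-e^{-s})\dot\gamma_s$.

This derivative is integrable on $(0,\infty)$, so the continuous version of the
function has a limit at infinity. The limit is zero, because
$\rho(\zeta,\gamma_s)\to\rho(\zeta,\hat u)=0$ and
$\dot\gamma(\zeta)\in L^2(0,\infty)$. Integrating from $s$ to $\infty$ gives, for
a.e.\ $s$,
\begin{equation}\label{eq:energy}
-\int_s^\infty G(\gamma_{s'})\dot\gamma_{s'}\,ds'
=\frac12\dot\gamma_s^2-\rho(\zeta,\gamma_s)
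+\int_s^\infty e^{-s'}|\dot\gamma_{s'}|\,ds' .
\end{equation}

\smallskip
\emph{Step 4: the minimum condition.} Since $\dot\gamma$ vanishes on intervals of
constancy, the left side of \eqref{eq:energy} is $W(\zeta,\gamma_s)$. The branch
$\gamma^-$ does not contribute at levels above $\hat u$. Therefore
\[
W(\zeta,\gamma_s)\ge-\rho(\zeta,\gamma_s)
+\int_s^\infty e^{-s'}|\dot\gamma_{s'}|\,ds' .
\]
Both sides are continuous in $s$, so this holds for every $s\ge0$. Let $a\in U_i$
with $a>\hat u(\zeta)$. Then $a=\gamma_s(\zeta)$ for some finite $s$, and
$\rho(\zeta,a)=0$. The last integral is positive, because
$\int_s^\infty|\dot\gamma_{s'}|ds'=a-\hat u(\zeta)>0$. Hence $W(\zeta,a)>0$.

Steps 1--4 used only Lemma \ref{lem:grad}, submodularity and (H3). These properties
are preserved by the reflection $v\mapsto1-v$. Applied to the reflected problem,
the construction gives $\gamma^-$ with $W(\zeta,a)>0$ for $a\in U_i$,
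$a<\hat u(\zeta)$. Summing over $i$ proves \eqref{eq:strict}.

\medskip
(c) If $\hat u$ is optimal, it is the unique optimal control for the running cost
$l+\delta|u-\hat u_t|^2$. This change leaves the adjoint processes as they are and
adds $2\delta(v-\hat u)$ to $G(v)$. It preserves all hypotheses, and it adds
$\delta|a-\hat u_t|^2$ to the Hamiltonian of any field around $\hat u$. So
\eqref{eq:delta} follows from (b). Conversely, \eqref{eq:delta} and
\eqref{eq:field} give $J(v)\ge J(\hat u)-\delta KT$ for all $v\in\cA$ and all
$\delta>0$.
\end{proof}

\begin{rem}
If $U=[0,1]^K$, then $\rho=0$. Step 3 then says that, wherever the field is moving,
\[
\partial_s^2\gamma_s=E\big[\nabla_uH(t,\Theta^{\gamma_s}_t,\gamma_s(t);
\Lambda^{\gamma_s}_t)\,\big|\,\cE_t\big]-e^{-s}
\]
componentwise. The term $e^{-s}$ serves only to make the minimum strict. Without
it, the rest points of this equation are the solutions of the necessary condition
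in \cite{M2}. The unique global optimum is distinguished by being reached by
monotone motions from both ends of the control interval.
\end{rem}

\section{Cooperative Systems and Examples}

We first derive (Q) and the bound in (H3) from signs of the data. Call a $C^1$
function $\psi(x,y,u)$ \emph{complementary} if each $\partial_{x^i}\psi$ and
$\partial_{y^j}\psi$ is nondecreasing in all variables, and each
$\partial_{u^i}\psi$ is nondecreasing in all variables except possibly $u^i$. Put
$\bar b=b-\int_\sE\sigma\,\pi(de)$. We call the system \emph{cooperative} if the
following hold.

\begin{itemize}
\item[(C1)] The maps $b,\sigma,l$ do not depend on $(z,r)$, and $\sigma(\cdot,e)$
is $C^1$ with derivatives bounded uniformly in $e$. The rows of $g$ and the
components of $f$ have the form
\[
g^i=g^i_0(t)+x^ig^i_1(t),\qquad
f^j=\bar f^j(t,x,y,u)+\ip{\alpha^j_t}{z^j}+\int_\sE\lambda^j_t(e)r^j(e)\pi(de),
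\]
where $g_1,\alpha,\lambda$ are bounded and predictable and $\lambda\ge-1$.

\item[(C2)] Each $\bar b^i$ is nondecreasing in all variables except possibly
$x^i$, and each $\bar f^j$ in all except possibly $y^j$. The maps $x+\sigma$ and
$\Phi$ are nondecreasing in all variables. The costs $l,\phi,h$ are nonincreasing
in $x$ and $y$.

\item[(C3)] The components of $\bar b,\sigma(\cdot,e),\bar f,\Phi$ and the
functions $-l,-\phi,-h$ are complementary.

\item[(C4)] Write $A_v=A'_v+A''_v$, where
$A''_v\xi=(\nabla_yb\,\delta y,\,0,\,\nabla_y\sigma\,\delta y,\,0,\,0)$. Then
$I-A'_v-\theta A''_v$ is invertible for all $\theta\in[0,1]$ and $v\in\cQ$.
\end{itemize}

Under (H1) and (C1), a contraction argument gives (H2) and (C4) for every
subfiltration if the Lipschitz constant of $(b,\sigma)$ in $y$ is small enough,
relative to $T$ and the other constants. For example, let
$\psi(a)=\log(1+e^a)$, let $\kappa>0$ be small, and take
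\begin{gather*}
\bar b=\psi(x+\kappa y+u)-x,\qquad g=x,\qquad\sigma=\psi(x+u),\qquad
f=\psi(x+y),\qquad\Phi=x,\\
l=L(u)-\psi(x+y),\qquad\phi=0,\qquad h=-y,
\end{gather*}
with any $L\in C^1$. This system is cooperative. By the signs of the adjoint
processes found below, its Hamiltonian is strictly \emph{concave} in $x$ along
every control. The verification theorem of \cite{M2} therefore applies to none of
them.

\begin{prop}\label{prop:coop}
A cooperative system satisfying {\rm(H1)} and {\rm(H2)} satisfies {\rm(Q)} and the
bound on $G$ in {\rm(H3)}.
\end{prop}

\begin{proof}
Let $\X_+$ be the closed convex cone of all $\iota\in\X$ with
\[
\iota^g=0,\qquad\iota^\sigma\ge0,\qquad
\bar\iota:=\iota^b-\int_\sE\iota^\sigma\,d\pi\ge0,\qquad
\iota^f\ge0,\qquad\iota^\Phi\ge0 .
\]

\emph{Step 1: if $\iota\in\X_+$, then $\xi=(I-A_v)^{-1}\iota$ has
$\delta x,\delta y\ge0$.} Let $R_\theta=(I-A'_v-\theta A''_v)^{-1}$. For $\theta=0$
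the forward equation is
\[
d\delta x=(\nabla_x\bar b\,\delta x+\bar\iota)\,dt
+\operatorname{diag}(\delta x)\,g_1\,dB
+\int_\sE(\nabla_x\sigma\,\delta x_-+\iota^\sigma)\,\nu(de,dt),\qquad\delta x_0=0 .
\]
Between jumps, divide $\delta x^i$ by the stochastic exponential of
$\int\partial_{x^i}\bar b^i\,dt+\int g_1^i\,dB$. The result solves a linear ordinary
differential system with nonnegative coefficients and source. At a jump, $\delta x$
is replaced by $(I+\nabla_x\sigma)\delta x+\iota^\sigma$. So $\delta x\ge0$.

A scalar linear backward equation with bounded coefficients and $\lambda\ge-1$ has
a nonnegative solution when its source and terminal value are nonnegative. Indeed,
the solution is a conditional expectation of these data weighted by a nonnegative
stochastic exponential \cite{QS}. Picard iteration on the off-diagonal entries of
$\nabla_y\bar f$, started at zero, now gives $\delta y\ge0$.

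By (C2), $A''_v\xi\in\X_+$ whenever $\delta y\ge0$. The norms $\|R_\theta\|$ are
bounded on $[0,1]$, by (C4) and continuity of inversion. So the series
$R_{\theta+\varepsilon}=R_\theta\sum_{j\ge0}(\varepsilon A''_vR_\theta)^j$
converges for a step $\varepsilon>0$ independent of $\theta$. It carries the claim
from $\theta=0$ to $\theta=1$.

If $w\ge0$, then $D_vF\,w\in\X_+$. Integrating the derivative found in Lemma
\ref{lem:grad} along a segment, we obtain
\begin{equation}\label{eq:mono}
v\le v'\quad\Longrightarrow\quad x^v\le x^{v'},\quad y^v\le y^{v'} .
\end{equation}

\emph{Step 2: signs of the adjoint processes.} For $\iota$ and $\xi$ as above,
\eqref{eq:adj2} and (C2) give
$\ip{\Lambda^v}{\iota}=\ip{\nabla_X\cC}{\xi}\le0$. On the other hand,
\begin{equation}\label{eq:pair}
\ip{\Lambda}{\iota}=E\int_0^T\Big[\ip{p}{\bar\iota}
+\int_\sE\ip{p+\beta}{\iota^\sigma}d\pi-\ip{k}{\iota^f}\Big]dt
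-E\ip{k_T}{\iota^\Phi}.
\end{equation}
Hence $p^v\le0$, $p^v+\beta^v\le0$, $k^v\ge0$ and $k_T^v\ge0$. Up to terms that are
affine in $\Theta$ and independent of $u$,
\begin{equation}\label{eq:Hcoop}
H=\ip{p}{\bar b}+\int_\sE\ip{p+\beta}{\sigma}\,d\pi-\ip{k}{\bar f}+l .
\end{equation}
By (C3), $-H(t,\cdot\,;\Lambda^v_t)$ and $-\Gamma$ are complementary for every $v$.

\emph{Step 3: monotonicity of the adjoint processes.} Let $v\le v'$,
$\iota\in\X_+$ and $\xi=(I-A_v)^{-1}\iota$. Use \eqref{eq:adj2} for $v$ and Lemma
\ref{lem:dual} for $v'$:
\[
\ip{\Lambda^v-\Lambda^{v'}}{\iota}
=\ip{\nabla_X\cL(X^v,v;\Lambda^{v'})-\nabla_X\cL(X^{v'},v';\Lambda^{v'})}{\xi}.
\]
The terms in $\delta z$ and $\delta r$ cancel by (C1). The others are nonnegative,
by Step 1, \eqref{eq:mono}, and the complementarity of $-H$, $-\Gamma$ and $-h$.
From \eqref{eq:pair},
\begin{equation}\label{eq:adjmono}
p^{v'}\le p^v\le0,\qquad p^{v'}+\beta^{v'}\le p^v+\beta^v\le0,\qquad
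0\le k^v\le k^{v'} .
\end{equation}

\emph{Step 4: conclusion.} The $u$-derivatives of $\bar b,\sigma,\bar f$ are
nonnegative. By \eqref{eq:Hcoop}, \eqref{eq:adjmono} and Step 2, on the set
$\{v^i=v'^i\}$ we have
\[
\partial_{u^i}H(t,\Theta^v,v;\Lambda^v)
\ge\partial_{u^i}H(t,\Theta^v,v;\Lambda^{v'})
\ge\partial_{u^i}H(t,\Theta^{v'},v';\Lambda^{v'}).
\]
This set is $\cE$-predictable, so conditioning gives (Q). Finally, \eqref{eq:mono}
and \eqref{eq:adjmono} bound $x^v,y^v,p^v,p^v+\beta^v,k^v$ in terms of their values
for the constant controls $0$ and $1$. By (H1), $|\nabla_uH|$ has an integrable
bound independent of $v$. Its conditional expectation serves as $M$.
\end{proof}

In convex problems an information constraint can be replaced by a linear price
\cite{RW}. For cooperative systems a nonlinear price does the same, and it depends
only on the current value of the control.

\begin{cor}\label{cor:price}
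Let the system be cooperative and satisfy {\rm(H1)}, with {\rm(H2)} and {\rm(C4)}
valid under complete information. Let $U$ be as in {\rm(H3)}, and let $\hat u$ be
the unique optimal control for $\{\cE_t\}$. Then there is an $\cF$-predictable
function $\varpi_t(a)$, with $E[\varpi_t(a)|\cE_t]=0$ for each $a$, such that
$\hat u$ minimizes $J(v)+E\int_0^T\varpi_t(v_t)dt$ among all $\cF$-predictable
$U$-valued controls.
\end{cor}

\begin{proof}
The field given by Theorem \ref{thm:nec}(b) is also a field for the problem with
complete information. Let $\cH^{\cF}$ be its Hamiltonian in that problem. Since the
field is $\cE$-predictable, Fubini's theorem gives
$E[\cH^\cF_t(a)|\cE_t]=\cH_t(a)$. Put $\varpi=\cH-\cH^\cF$, so that
$\varpi_t(\hat u_t)=0$. By Proposition \ref{prop:coop} and \eqref{eq:field}, both
applied under complete information,
\[
J(v)+E\int_0^T\varpi_t(v_t)dt\ge J(\hat u)+E\int_0^T\cH_t(v_t)dt\ge J(\hat u).
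\qedhere
\]
\end{proof}

\begin{exa}[A threshold between two competing controls]\label{ex:threshold}
Let $K=1$ and $U=\{0,1\}$, and assume (H1), (H2) and (Q). Add the cost
$E\int_0^Tc_tv_tdt$ with $c\in L^2_\cF(\R)$. Put
\[
\bar c_t=E[c_t|\cE_t],\qquad c^*_t=-\int_0^1G_t(a)\,da,
\]
where $G(a)$ is computed for the original cost at the constant control $a$. This is
an Aumann--Shapley price \cite{AS}. The field $\gamma^+=1$, $\gamma^-_s=s\wedge1$
around $1$ has $\cH_t(0)=c^*_t-\bar c_t$. The field $\gamma^+_s=(1-s)^+$,
$\gamma^-=0$ around $0$ has $\cH_t(1)=\bar c_t-c^*_t$. By Theorem \ref{thm:suff},
the control $1$ is optimal if $\bar c\le c^*$, and the control $0$ is optimal if
$\bar c\ge c^*$. A strict inequality gives uniqueness. At $\bar c=c^*$ both controls
are optimal.
\end{exa}

\begin{exa}[Strictness and sharpness]\label{ex:main}
Let $T=1$, $U=\{0,1\}$ and $x_0=0$, with any subfiltration. Consider the scalar
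fully coupled system
\[
dx_t=\big(v_t+\tfrac12y_t\big)dt+dB_t+\int_\sE N(de,dt),\qquad y_t=E[x_1|\cF_t],
\]
with $l=c_tu$, $\phi=0$ and $h(y)=-y^2/4$. Assumption (H2) holds, because the system
is affine and $y\mapsto\frac12E[\int_0^1y_sds\,|\,\cF_\cdot]$ is a contraction of
$L^2_\cF(\R)$. We have $y_0=2\int_Sv\,d\mu$, so
\[
J(v)=\int_S\bar c\,v\,d\mu-\Big(\int_Sv\,d\mu\Big)^2,\qquad
G(v)=\bar c-2\int_Sv\,d\mu .
\]
Thus (Q) and (H3) hold, and $c^*=1$.

\emph{(i) A local optimum that is rejected.} Let $0<c_0\le\bar c<1$ for a constant
$c_0$. By Example \ref{ex:threshold}, the control $1$ is the unique optimum. The
theorem of \cite{M2} cannot certify it, since $h$ is concave. The control $0$ is a
strict local minimizer in $L^2$, since $J(v)>0$ when $0<\int v\,d\mu<c_0$. No
condition derived from small convex or spike perturbations can reject it. It does
violate the condition in Theorem \ref{thm:nec}(c).

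\emph{(ii) A cost of neither pure type.} Add a state $x'$ with
$dx'_t=1_{\{t<1/2\}}v_tdt$ and $x'_0=0$, and the terminal cost
$\phi^0=2(x'_1-1)^2$. The total cost is not convex, as constant controls on
$[\frac12,1]$ show. It violates (Q) for $v=0$ and $v'=1_{[0,1/4]}$. At $\hat u=1$ we
have $\nabla_uH^0(t)=-2\cdot1_{\{t<1/2\}}$. Theorem \ref{thm:suff} therefore shows
that $1$ is optimal whenever $\bar c_t\le1+2\cdot1_{\{t<1/2\}}$.

\emph{(iii) The term $\delta$ in \eqref{eq:delta} cannot be omitted.} Return to the
original cost and take $c_t=2t$. If $\int v\,d\mu=a$, then $\int2tv\,d\mu\ge a^2$.
So $J\ge0$, and $\hat u=0$ is optimal. Suppose that a field around $0$ has
$W(\cdot,1)\ge0$ a.e., and let $a(s)=\int_S\gamma^+_s\,d\mu$. Denote by $\tilde E$
the expectation for the probability measure $|\dot\gamma^+|\,ds\,d\mu$ on
$[0,\infty)\times S$. Under this measure both $t$ and $a(s)$ are uniform on $[0,1]$,
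and
\[
W(\zeta,1)=2t-2\tilde E[a(s)\,|\,\zeta].
\]
This nonnegative function has mean zero, so $\tilde E[a(s)|\zeta]=t$. Then
$\tilde E(a(s)-t)^2=\tilde Ea(s)^2-\tilde Et^2=0$. This is impossible, because the
set $\{a(s)=t\}$ is null for $ds\,d\mu$.
\end{exa}

\begin{exa}[Controlled noise that is not observed]\label{ex:hidden}
Let $d=2$, and let $\cE_t$ be contained in the filtration of $B^2$. Take $n=K=1$,
$x_0=0$, a trivial backward equation, and
\begin{gather*}
dx_t=\big(a_1x_t+b_0(v_t)\big)dt+\big(a_2x_t+g_0(v_t)\big)dB^1_t
+\int_\sE\big(a_3(e)x_{t-}+\sigma_0(v_t,e)\big)N(de,dt),\\
J(v)=E\Big[\int_0^TL(t,\omega,v_t)\,dt+\kappa x_T^2\Big].
\end{gather*}
Here $a_1,a_2,\kappa\in\R$ and $a_3\in L^2_\pi(\R)$. The maps $b_0,g_0,\sigma_0,L$
are $C^1$ in $u$ with bounded derivatives, and $L(\cdot,0)$ is integrable. Put
\[
b_1=b_0+a_2g_0+\ip{a_3}{\sigma_0},\qquad a_4=2a_1+a_2^2+|a_3|^2,\qquad
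P_t=\kappa e^{a_4(T-t)} .
\]
The first two moments of $x_t$ given $B^2$ satisfy
\[
m_1'=a_1m_1+b_0(v),\qquad m_2'=a_4m_2+2b_1(v)m_1+g_0(v)^2+|\sigma_0(v)|^2 .
\]
Hence
\[
J(v)=E\int_0^T\big[L+P_t(g_0^2+|\sigma_0|^2)\big](v_t)\,dt
+2E\int_0^T\!\!\int_0^tP_te^{a_1(t-s)}b_1(v_t)b_0(v_s)\,ds\,dt .
\]
Suppose that $b_0$ is nondecreasing and $\kappa b_1$ is nonincreasing. Then the last
integrand is submodular in $(v_t,v_s)$, so (Q) holds by Lemma \ref{lem:field}. The
formula also shows that $G$ is uniformly bounded. Theorem \ref{thm:nec} thus applies
for every nonempty compact $U\subset[0,1]$, although the control enters both noise
coefficients.
\end{exa}

\end{document}
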